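# The Price of Sensing the Most Likely Cells: A Square-Root Law for Target Tracking with Controlled Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The track property of Subramaniam, Gerogiannis, Hare and Veeravalli states that an optimal tracker activates every sensor whose cell has predicted probability above $c/r$, where $c$ is the cost of a sensor and $r$ is the reward for a detection. We determine how far this property can be strengthened into a rule for choosing sensors. The grid has $n$ cells, and a safe action of cost $D$, with $c\le r\le D\le nc$, locates the target. This action is always available and is compulsory after $T_{\max}+1\ge2$ consecutive misses. Loss is the shortfall in reward from free, perfect tracking.

In the worst case over Markov motion models, with long jumps allowed, the best policy that activates cells in order of predicted probability has

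$$\Theta\Big(\min\Big\{\sqrt{D/r},\ \frac rc+\frac{D}{c\,(T_{\max}+2)}\Big\}\Big)$$

times the optimal loss. For fixed $T_{\max}$, the factor is $(\frac12+o(1))\sqrt{D/r}$ as $r/c$ and $D/r$ grow. If $r(T_{\max}+1)\le D$, the single threshold $c/\sqrt{rD}$ guarantees a factor $O(\sqrt{D/r})$. We also determine the factor for approximately ordered policies, and give a lower bound for policies with a separate index for each sensor.

## I. Introduction

In target tracking with controlled sensing (TTCS), a target moves among the cells of a grid as a Markov chain, and a controller pays for each sensor that it switches on. Atia, Veeravalli and Fuemmeler [2] treated this problem as a Partially Observable Markov Decision Process (POMDP). Subramaniam, Gerogiannis, Hare and Veeravalli [1] recast it as a fully observed process, the Track-MDP, with the same optimal reward. Both formulations have $2^n$ sensing actions on a grid of $n$ cells.

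The *track property* [1, Theorem 2] restricts these actions: an optimal policy activates all cells with predicted probability above $c/r$. It says nothing about the other cells. The natural strengthening would be that some threshold, possibly depending on the state, separates the active cells from the inactive ones. Even an approximate statement of this kind would reduce the $2^n$ actions to $n+1$.

Existing methods already make this reduction. The $\mathrm{Q_{MDP}}$ policy [3], which is the benchmark in [1], uses the threshold $c/r$. Diddigi, Prabuchandran and Bhatnagar [4] activate the most likely cells and choose by tree search how much probability to cover. In paging, where the target stays still during a search, decreasing order of probability is optimal [5], [6]. Search for a moving target is more delicate even with two cells [7]. The myopia of $\mathrm{Q_{MDP}}$ is discussed in [2], and policies are compared by simulation in [1], [2], [4]. We know of no earlier worst-case analysis of the class of policies that sense the most likely cells.

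In this work we give matching upper and lower bounds for that class. The lower bounds allow full knowledge of the motion model and unlimited computation, so they also apply to any learned policy in the class.

### A. Contributions

All results assume $c\le r\le D\le nc$ and $T_{\max}\ge1$, and the worst case is over arbitrary transition matrices.

1. We find, up to absolute constants, the worst-case loss ratio of policies that respect the order of the predicted probabilities up to a factor $\kappa\ge1$. For fixed $T_{\max}$, it is $(\frac12+o(1))\sqrt{D/(\kappa r)}$ as $r/c$ and $D/(\kappa r)$ grow.
2. With $D=nc$ and the other parameters fixed, we construct targets for which the optimal reward per step tends to $r-c$, while that of every ordered policy tends to $-\infty$.
3. For $r(T_{\max}+1)\le D$, we show that the threshold $c/\sqrt{rD}$ has ratio at most $24\sqrt{D/r}$. For fixed $T_{\max}$, the threshold $c/r$ can have ratio $\Omega(D/r)$.
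4. We prove a lower bound for policies that give each sensor its own index function. It is tight in order when $r/c\ge\max\{T_{\max}+2,(D/c)^{1/3}\}$.

Section II gives the model, and Section III defines the policy classes. Section IV constructs the hard target, and Section V states the results. All proofs are in the Appendix.

### B. Notation

For a measure $\mu$ on the cells, $\mu(A)=\sum_{y\in A}\mu(y)$. The set of cells outside $A$ is $A^c$. The symbol $c_0$ denotes a positive absolute constant, and $C_\xi\ge1$ denotes a constant that depends only on $\xi$.

## II. Problem Formulation

### A. Sensing Grid

We use the model of [1]. The position $x_k$ is a Markov chain with transition matrix $P$ on a set $\mathcal X$ of $n$ cells together with an absorbing exit state $b^T$. The exit is reached almost surely from every cell. Thus the number $\zeta$ of times $k\ge1$ with $x_k\in\mathcal X$ has finite mean. The controller is told $x_0$ and is notified of the exit.

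At each time $k\ge1$, the controller takes either an *ordinary action* $A\subseteq\mathcal X$ or the *safe action*. An ordinary action reveals $x_k$ if $x_k\in A$, and otherwise results in a *miss*. The safe action always reveals $x_k$. Policies may be randomized and may depend on the whole history.

### B. Tracking Reward and Loss

While the target is in the grid, an ordinary action earns $r\mathbf 1_{\{x_k\in A\}}-c|A|$ and the safe action earns $r-D$. The reward is zero when $x_k=b^T$. The expected total is the Infinite Horizon Tracking Reward (IHTR). Put

$$\rho=r/c,\qquad d=D/c,\qquad L=T_{\max}+2 .$$

When $x_k\in\mathcal X$, define the *loss* at time $k$ to be $|A|+\rho\mathbf 1_{\{x_k\notin A\}}$ for an ordinary action and $d$ for the safe action. It is zero when $x_k=b^T$. Let $J^\pi(x)$ be the expected total loss of $\pi$ from $x_0=x$, and let $J^*(x)$ be its minimum over policies. Then

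$$\mathrm{IHTR}^\pi(x)=r\,\mathbb E\zeta-c\,J^\pi(x).$$

Minimizing loss therefore maximizes the IHTR. We take ratios of losses because the IHTR can have either sign. For ordinary actions, the loss is a multiple of the tracking and energy cost of [2].

### C. Constraints and Assumptions

As in [1], the safe action is compulsory after $L-1$ consecutive misses. We also allow it earlier. When $D=nc$, the value used in the experiments of [1], this changes nothing, because activating all sensors has the same effect and cost.

Throughout, we assume

$$1\le\rho\le d\le n,\qquad 3\le L\le\infty ,$$

where $L=\infty$ means that there is no deadline. Every step in the grid then loses at least one unit, so

$$J^*(x)\ge\mathbb E\zeta. \tag{1}$$

## III. Ordered and Index Policies

Let $p_k(y)$ be the probability that $x_k=y$, given the history before time $k$ and given $x_k\ne b^T$. The second condition rescales all the predicted probabilities by the same factor.

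**Definition 1 (Ordered policy).** Let $\kappa\ge1$. A set $B$ is *$\kappa$-ordered* for a distribution $p$ if $p(y')\le\kappa\,p(y)$ whenever $y\in B$ and $y'\notin B$. A policy is $\kappa$-ordered if each of its ordinary actions is $\kappa$-ordered for the current $p_k$. *Ordered* means $1$-ordered.

Equivalently, at each step there is a level $\theta$ such that all cells above $\kappa\theta$ are active and all cells below $\theta$ are inactive. The level, and the use of the safe action, may depend on $P$ and on the history in any way.

*Example:* For $p=(0.5,0.3,0.15,0.05)$, the set $\{1,2\}$ is ordered. The set $\{1,3\}$ is $2$-ordered but not ordered.

**Definition 2 (Price of ordering).** For given $n,\rho,d,L$, let $\Gamma_\kappa$ be the infimum of the numbers $\Gamma$ such that, for every $P$, some $\kappa$-ordered policy has $J^\pi(x)\le\Gamma J^*(x)$ for all $x\in\mathcal X$.

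**Definition 3 (Index policy).** An index policy fixes a function $I_y(p,t)$ for each cell $y$. These functions may depend on $P$ but not on $x_0$. At time $k$, which is $t$ steps after the target was last located, the policy ranks the cells by $I_y(p_k(y),t)$ and breaks ties in a fixed order. It then takes the safe action or activates an initial segment of the ranking. This choice, including the length of the segment, is unrestricted.

Index policies include all rules that give each sensor its own threshold.

Our bounds are expressed through

$$R=\frac12\sqrt{\frac{d}{\kappa\rho}},\qquad \bar R=\max\{R,1\},\qquad \Psi=\rho+\frac dL .$$

## IV. A Target with Decoy Paths

A cell can be worth sensing because a target missed there would be expensive to find again. We place a few such *critical* cells behind many *decoy* cells, which are more likely but where a miss is easily repaired.

Fix $\xi\in(0,1/10]$ and suppose that $R$ is large in terms of $\xi$. Set

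$$G=2\rho R,\qquad q=\frac Gd=\frac1{2\kappa R},\qquad K=\lceil\rho\rceil,\qquad M=\lceil(1-\xi)G\rceil,$$

$$v=2\lceil4R/\xi^4\rceil,\qquad \Delta=\lceil16/\xi^3\rceil,\qquad \eta=\max\{\rho/d,\ \xi/L\}.$$

Let $w$ be the largest multiple of $Kv$ that is at most $(1-\xi)d$.

Marcus, Spielman and Srivastava [8] proved that, for every even $w$ and every $\Delta\ge3$, there is a $\Delta$-regular bipartite multigraph with $w$ vertices on each side whose nontrivial eigenvalues have modulus at most $2\sqrt{\Delta-1}$. Let $\Pi$ be its biadjacency matrix divided by $\Delta$. Then $\Pi$ is doubly stochastic, has at most $\Delta$ nonzero entries in each row, and satisfies

$$\|f\Pi\|_2\le\lambda\|f\|_2\ \text{ for all } f \text{ of mean zero},\qquad \lambda^2\le\xi^3/4. \tag{2}$$

The target starts at an origin cell $o$ and moves as follows. All the sets of cells are disjoint.

- **Time 1.** It moves to one of $M$ decoys, each with probability $(1-q)/M$, or to one of $K$ critical cells, each with probability $q/K$.
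- **Time 2.** From any decoy it moves to a single *funnel* cell, from which it then exits. From a critical cell it moves uniformly to one of $v$ *relay* cells belonging to that critical cell.
- **Time 3.** A region $W$ of $w$ cells is split equally among the $Kv$ relays. From a relay, the target moves uniformly into that relay's part.
- **Later times.** In $W$ it exits with probability $\eta$, and otherwise moves according to $\Pi$.

Unused cells lead directly to the exit. The number of cells used outside $W$ is $2+M+K+Kv=O_\xi(\rho R)$, whereas $d\ge4\rho R^2$. For large $R$ this number is at most $\xi d$, so the construction fits in the grid. For large $R$ we also have

$$w\ge(1-2\xi)d,\qquad q\le\xi/2,\qquad M<(1-q)G. \tag{3}$$

**Lemma 1.** *There is a constant $C_\xi$ such that, if $R\ge C_\xi$, this target satisfies*

$$J^*(o)\le2\rho+C_\xi+C_\xi\,\rho R/\Psi ,$$

*while every $\kappa$-ordered policy has $J^\pi(o)\ge(1-6\xi)\,2\rho R$.*

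The proof is in Appendix A.

## V. Theoretical Results

### A. The Price of Ordering

**Theorem 2 (Square-root law).** *Under the assumptions of Section II-C, the following hold for all $\kappa\ge1$.*

*(a) $\Gamma_\kappa\le\min\{\bar R+60\bar R^{3/4},\ \Psi\}$.*

*(b) $\Gamma_\kappa\ge c_0\min\{\bar R,\Psi\}$.*

*(c) Along any sequence of parameters with $\rho\to\infty$, $R\to\infty$ and $\Psi/R\to\infty$,*

$$\Gamma_\kappa=\Big(\frac12+o(1)\Big)\sqrt{\frac{D}{\kappa r}} .$$

For fixed finite $T_{\max}$, the condition $\Psi/R\to\infty$ follows from $R\to\infty$, since $\Psi\ge4R^2/L$. The proof is in Appendix B.

*Implication for the track property.* Fix a finite $T_{\max}$. A two-sided track property would say that cells above $\kappa\theta$ are active and cells below $\theta$ are inactive. By Theorem 2, policies of this form are within a constant factor of optimal for all targets exactly when $\kappa=\Omega(D/r)$. The undecided band must therefore be about as wide, in ratio, as the interval from $c/D$ to $c/r$.

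For $D=nc$, the price $\Gamma_1$ is $\Theta(\sqrt n)$ when $r/c$ and a finite $T_{\max}$ are fixed. Without a deadline, its maximum over $r/c$ is $\Theta(n^{1/3})$.

### B. Comparison of IHTR

The separation also holds for the reward itself. By (1), no policy has $\mathrm{IHTR}/\mathbb E\zeta>r-c$.

**Corollary 3.** *Fix $c\le r$, $\kappa\ge1$ and a finite $T_{\max}\ge1$, and let $D=nc$. There are targets and initial cells such that, as $n\to\infty$, the optimal value of $\mathrm{IHTR}/\mathbb E\zeta$ tends to $r-c$, while its supremum over $\kappa$-ordered policies tends to $-\infty$.*

The proof is in Appendix C.

### C. A Fixed Threshold

The policy behind the first bound in Theorem 2(a) is built from an optimal policy. The next policy needs only the predicted probabilities.

**Theorem 4.** *Suppose also that $r(T_{\max}+1)\le D$. Let $\pi$ activate $\{y:p_k(y)\ge c/\sqrt{rD}\}$ whenever the safe action is not compulsory. Then, for every $P$ and $x$,*

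$$J^\pi(x)\le24\sqrt{D/r}\;J^*(x).$$

The proof is in Appendix D. By Theorem 2(b), for fixed $T_{\max}$ no ordered policy improves this guarantee by more than a constant factor.

**Remark 1.** The threshold $c/r$ can be much worse. Let the target jump uniformly among $\lfloor\rho\rfloor+1\le n$ cells, with a small exit probability. Then $\mathrm{Q_{MDP}}$ activates no sensor and loses at least $d\lfloor\zeta/L\rfloor$. Sensing all these cells loses at most $2\rho\zeta$. As the exit probability vanishes, the limiting ratio is at least $D/(2rL)$. The same mechanism causes the drop reported in [1] at $Z=5$, $c=0.22$.

### D. Sensor-Specific Indices

An index policy can solve the example of Section IV by favoring the critical cells. A second construction prevents this by letting the same cell play both roles. We sum over initial cells, as in the average IHTR of [1].

**Theorem 5.** *Let $L$ be finite and put $F_0=\max\{\rho,L,d^{1/3}\}$. There is a target such that every index policy satisfies*

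$$\sum_{x\in\mathcal X}J^\pi(x)\ \ge\ c_0\sqrt{d/F_0}\,\sum_{x\in\mathcal X}J^*(x)\ >\ 0 .$$

The proof is in Appendix E. For $\kappa=1$, the policy constructed in Appendix B is an index policy with $I_y(p,t)=p$. Hence the worst-case ratio of index policies is $\Theta(\sqrt{D/r})$ when $\rho\ge\max\{L,d^{1/3}\}$.

**Remark 2.** A large price requires cells with many successors. If each cell has at most $Z$ successors, sensing all of them is an ordered policy, and its ratio is at most $Z$ by (1). Our lower bounds therefore do not predict a large gap for the nearest-neighbor targets simulated in [1].

## VI. Conclusion

We determined the worst-case price of choosing sensors in order of predicted probability. For a fixed deadline it is of order $\sqrt{D/r}$, and a single threshold attains this order when $r(T_{\max}+1)\le D$. For general Markov targets, the track property therefore cannot be completed to a threshold rule, even approximately. One case remains open. With $D=nc$ and with $r/c$ and $T_{\max}$ fixed, our bounds place the worst-case ratio of index policies only between $\Omega(n^{1/3})$ and $O(n^{1/2})$.

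## Appendix

**Definition 4 (Schedule).** A schedule is a sequence of ordinary actions $B_t$, $1\le t<t^\circ$, followed by the safe action at a step $t^\circ\le L$. It runs until the target is detected or exits. If $L=\infty$, we allow $t^\circ=\infty$, and terms indexed by $\infty$ are zero.

Until its first detection, a deterministic policy observes only misses, so it follows a schedule. This representation underlies the Track-MDP [1] and the reduced complexity laws of [6].

A randomized policy is a mixture of deterministic ones, so it suffices to prove lower bounds for deterministic policies. An optimal deterministic policy exists. Indeed, these policies form a compact product space, on which the loss is continuous because step losses are bounded and $\mathbb E\zeta<\infty$.

### A. Proof of Lemma 1

We first show that a target lost in $W$ costs almost $w$. The argument adapts the standard $L^2$ analysis of walks on expanders [9].

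**Lemma 6.** *Suppose that, at the first step of a schedule, mass $1/w$ lies on each of $(1-\beta)w$ cells of $W$, where $\beta\le\xi^3/4$. The schedule loses at least $(1-4\xi)w$ on this mass.*

*Proof.* Let $f_t(y)/w$ be the undetected mass at $y$ just before sensing at step $t$. Take means and norms with respect to the uniform distribution on $W$. Let $S_t\le1$ be the mean of $f_t$, and put

$$u_t=\|f_t-S_t\|_2,\qquad \alpha_t=|B_t\cap W|/w,\qquad \sigma=\sum_{t<t^\circ}S_t\alpha_t .$$

The sensors cost at least $w\sigma$, so we may assume $\sigma\le1$.

We have $f_{t+1}=(1-\eta)(f_t\mathbf 1_{B_t^c})\Pi$. The mean of a function is its closest constant, so (2) gives

$$u_{t+1}^2\le\lambda^2\|f_t\mathbf 1_{B_t^c}-S_t\|_2^2\le\lambda^2(u_t^2+S_t\alpha_t).$$

Since $u_1^2\le\beta$, summation yields $\sum_tu_t^2\le(\beta+\lambda^2)/(1-\lambda^2)\le\xi^3$.

The mass detected at an ordinary step is at most $S_t\alpha_t+u_t\sqrt{\alpha_t}$. Over the steps with $S_t\ge\xi$ we have $\sum\alpha_t\le1/\xi$. By the Cauchy–Schwarz inequality, these steps detect at most $\sigma+\xi$. Since $S_t$ is nonincreasing, the other ordinary steps detect at most $\xi$ in total.

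Let $m_s$ be the mass found by the safe action, and let $m_e$ be the mass that exits undetected. We have shown that

$$\sigma+m_s+m_e\ge1-\beta-2\xi .$$

The safe action costs $dm_s\ge wm_s$. Also, $m_e$ equals $\eta$ times the missed mass summed over all steps. If $\eta=\rho/d$, the misses therefore cost $dm_e\ge wm_e$. If $\eta=\xi/L$, then $m_e\le\xi$. In either case the loss is at least $w(\sigma+m_s+m_e-\xi)\ge(1-4\xi)w$. ∎

*Upper bound on $J^*(o)$.* Activate the $K$ critical cells at time 1. After a miss, activate the funnel at time 2, which is allowed because $L\ge3$. After every detection, activate all successors of the detected cell. This policy loses at most

$$K+\rho+1+q\Big(v+\frac{w}{Kv}+\frac\Delta\eta\Big).$$

Here $K\le\rho+1$, $qv\le5/\xi^4$ and $qw/(Kv)\le G/(Kv)\le1$. Moreover $d\eta\ge\xi\Psi/2$, so $q\Delta/\eta\le4\Delta\rho R/(\xi\Psi)$. This proves the first claim.

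*Lower bound.* Suppose that a deterministic $\kappa$-ordered policy loses less than $(1-6\xi)G$. Its first action is an ordinary action $B_1$, because $d\ge G$. By (3),

$$\frac{1-q}{M}>\frac1G=\frac{\kappa q}{\rho}\ge\kappa\,\frac qK .$$

Hence, if $B_1$ contains any cell other than a decoy, it contains all $M$ decoys. But $|B_1|<(1-6\xi)G\le(1-\xi)M$. So $B_1$ consists of fewer than $(1-\xi)M$ decoys, and it misses with probability at least $\xi$.

The target is still in the grid at time 2. The safe action after the miss would cost at least $\xi d\ge G$ in expectation, so the second action of the schedule is ordinary. If it contains a fraction $\beta$ of the relays, it costs at least $\xi\beta Kv\ge4\beta G/\xi^3$. Thus $\beta\le\xi^3/4$.

At time 3, undetected mass $q/w$ lies on each of $(1-\beta)w$ cells of $W$. By Lemma 6 and (3), the rest of the schedule loses at least

$$q(1-4\xi)w\ge(1-4\xi)(1-2\xi)G\ge(1-6\xi)G,$$

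a contradiction. ∎

### B. Proof of Theorem 2

*1) Comparison with an optimal schedule.* Fix $x_0=x$ and an optimal deterministic policy $\pi^*$. Let $(A_t)$ be its schedule, with the safe action at step $t^*$. Let $(B_t)$ be another schedule, with the safe action at step $t^\circ$. For $y\in\mathcal X$, define

$$\mu_t(y)=\Pr(x_t=y,\ x_j\notin B_j\text{ for }1\le j<t),\qquad t\le t^\circ,$$

$$\nu_t(y)=\Pr(x_t=y,\ x_j\notin A_j\cup B_j\text{ for }1\le j<t),\qquad t\le\min\{t^\circ,t^*\}.$$

Put $s_t=\mu_t(\mathcal X)$, $g_t=\nu_t(\mathcal X)$ and $\ell_t=s_t-g_t$. Thus $\ell_t$ is the mass that $(B_t)$ is still seeking but $\pi^*$ would already have detected. The predicted distribution under $(B_t)$ is $\mu_t/s_t$, and the expected loss of $(B_t)$ is

$$\Phi=\sum_{t<t^\circ}\big(s_t|B_t|+\rho\mu_t(B_t^c)\big)+d\,s_{t^\circ}.$$

We compare it with $H=\sum_{t\le\min\{t^\circ,t^*\}}h_t$, where

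$$h_t=g_t|A_t|+\rho\,\nu_t(A_t^c)\quad(t<t^*),\qquad h_{t^*}=d\,g_{t^*}.$$

**Lemma 7.** *Suppose that every cell $x$ has a schedule with $\Phi\le\Gamma H$. Let $\pi$ start the schedule of $x$ whenever the target is located at $x$. Then $J^\pi\le\Gamma J^*$ at every cell.*

*Proof.* Run $\pi^*$ and $(B_t)$ on the same trajectory. Let $\tau$ be the time at which $(B_t)$ detects the target or the target exits. On the event defining $\nu_t$, we have $\tau\ge t$, and $\pi^*$ is at step $t$ of its schedule. So the expected loss of $\pi^*$ through time $\tau$ is at least $H$.

Given the trajectory through time $\tau$, the later actions of $\pi^*$ form a policy for a target started at $x_\tau$. This policy is admissible, because it meets the deadline and early safe actions are allowed. With $J^*(b^T)=0$, the strong Markov property gives $J^*(x)\ge H+\mathbb EJ^*(x_\tau)$. Hence

$$\Phi+\Gamma\,\mathbb EJ^*(x_\tau)\le\Gamma J^*(x).$$

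By induction, the first $j$ schedules run by $\pi$ lose at most $\Gamma J^*(x)$ in expectation. Let $j\to\infty$. ∎

For $t<\min\{t^\circ,t^*\}$, put

$$z_t=\mu_t(A_t\setminus B_t),\qquad \hat h_t=s_t|A_t|+\rho\mu_t(A_t^c).$$

A trajectory counted in $\ell_t$ visited $A_j\setminus B_j$ for some $j<t$. Therefore

$$\ell_t\le\sum_{j<t}z_j. \tag{4}$$

We also have $\hat h_t-h_t\le\ell_t(|A_t|+\rho)$. Here $\ell_1=0$, and $\rho g_t\le\rho\nu_{t-1}(A_{t-1}^c)\le h_{t-1}$ for $t\ge2$. With $h_0=0$, it follows that, whenever $g_t>0$,

$$\hat h_t\le h_t+\frac{\ell_t}{g_t}(h_t+h_{t-1}). \tag{5}$$

*2) Rounding one action.* We use a random threshold, a standard device in the rounding of linear programs. Put $\theta_0=4\bar R/d$. Since $\bar R\le d/\rho$, we have $\rho\theta_0\le4$.

**Lemma 8.** *For every distribution $p$ on $\mathcal X$ and every $A\subseteq\mathcal X$, there is a $\kappa$-ordered set $B$ with $p(A\setminus B)\le\theta_0|A|$ and*

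$$|B\setminus A|+d\,p(A\setminus B)\le\bar R\,\big(|A|+\rho\,p(A^c)\big).$$

*Proof.* Draw $\theta$ uniformly from $(0,\theta_0]$, and let

$$B=\{y:p(y)\ge\kappa\theta\}\cup\{y\in A:p(y)\ge\theta\}.$$

This set is always $\kappa$-ordered and satisfies the first inequality. A cell $y\notin A$ belongs to $B$ with probability at most

$$\frac{p(y)}{\kappa\theta_0}=\frac{R^2}{\bar R}\,\rho\,p(y)\le\bar R\rho\,p(y).$$

A cell $y\in A$ contributes $d\,p(y)(1-p(y)/\theta_0)_+\le d\theta_0/4=\bar R$ to the expected left side. So the second inequality holds on average, and hence for some $\theta$. ∎

*3) The ordered schedule.* Let $\varepsilon=\frac12\bar R^{-1/4}$ and $\theta_1=1/(\varepsilon^2d)$, so that $\theta_1\le\theta_0$. The measures $\mu_t$ and $\nu_t$ depend only on earlier actions, so we can define the schedule recursively.

- Take the safe action at the first step $t^\circ$ at which $t=t^*$ or $g_t\le\varepsilon s_t$.
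- Call a step $t<t^\circ$ *early* if $\ell_j\le\varepsilon s_j$ for all $j\le t$. At an early step, take $B_t$ from Lemma 8 with $p=\mu_t/s_t$ and $A=A_t$.
- Call the other steps $t<t^\circ$ *late*. At a late step, take $B_t=\{y:\mu_t(y)\ge\theta_1s_t\}$.

The schedule is $\kappa$-ordered, and it meets the deadline because $t^\circ\le t^*$.

We have $\ell_t/g_t\le2\varepsilon$ at early steps, and $\ell_t/g_t\le1/\varepsilon$ at all steps before $t^\circ$. By (5),

$$\sum_{\text{early}}\hat h_t\le(1+4\varepsilon)H,\qquad \sum_{t<t^\circ}\hat h_t\le\frac{3H}\varepsilon. \tag{6}$$

Let $\Lambda=\sum_{t<t^\circ}z_t$. We bound the parts of $\Phi$ in turn.

*Ordinary steps.* At every such step, $\rho z_t\le\rho\theta_0s_t|A_t|\le4\hat h_t$. Hence

$$s_t|B_t|+\rho\mu_t(B_t^c)\le\hat h_t+\rho z_t+s_t|B_t\setminus A_t|\le5\hat h_t+s_t|B_t\setminus A_t|.$$

*Late sensors.* If there is a first late step $t_1$, then $s_{t_1}\le\ell_{t_1}/\varepsilon\le\Lambda/\varepsilon$ by (4). A schedule detects the target at most once, so

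$$\sum_{\text{late}}s_t|B_t|\le\frac1{\theta_1}\sum_{\text{late}}\mu_t(B_t)\le\frac{s_{t_1}}{\theta_1}\le\varepsilon d\Lambda .$$

*The safe action.* Suppose that $t^\circ$ is finite. If $t^\circ=t^*$, then $ds_{t^\circ}\le h_{t^*}+d\Lambda$. Otherwise $s_{t^\circ}\le\ell_{t^\circ}/(1-\varepsilon)$. In both cases $ds_{t^\circ}\le H+(1+2\varepsilon)d\Lambda$.

Adding these bounds and using (6) gives

$$\Phi\le\Big(1+\frac{15}\varepsilon\Big)H+(1+3\varepsilon)\Big[\sum_{\text{early}}\big(s_t|B_t\setminus A_t|+dz_t\big)+\sum_{\text{late}}dz_t\Big].$$

By Lemma 8 and (6), the early sum is at most $(1+4\varepsilon)\bar RH$. At a late step,

$$dz_t\le d\theta_1s_t|A_t|\le\varepsilon^{-3}g_t|A_t|,$$

so the late sum is at most $\varepsilon^{-3}H$. Since $\varepsilon\le1/2$,

$$\Phi\le\Big(1+\frac{15}{\varepsilon}+(1+13\varepsilon)\bar R+\frac{5}{2\varepsilon^3}\Big)H\le\big(\bar R+60\bar R^{3/4}\big)H .$$

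Lemma 7 now gives the first bound in (a).

For the second bound, activate no sensor and take the safe action only when it is compulsory. This policy is ordered and loses at most $\rho\zeta+d\lfloor\zeta/L\rfloor\le\Psi\zeta$. Now apply (1).

*4) Parts (b) and (c).* If $R\ge C_\xi$, Lemma 1 gives

$$\Gamma_\kappa\ge\frac{(1-6\xi)R}{1+C_\xi/(2\rho)+C_\xi R/(2\Psi)}. \tag{7}$$

Take $\xi=1/12$. Since $\rho\ge1$, the right side is at least $\min\{R,\Psi\}/(2+2C_\xi)$. If instead $R<C_\xi$, then $\Gamma_\kappa\ge1\ge\bar R/C_\xi$. This proves (b).

Under the hypotheses of (c), inequality (7) gives $\liminf\Gamma_\kappa/R\ge1-6\xi$ for every $\xi\in(0,1/10]$. Part (a) gives $\limsup\Gamma_\kappa/R\le1$. ∎

### C. Proof of Corollary 3

Use the target of Section IV with $\xi=1/12$, but let it stay in the funnel for a geometric time of mean $\sqrt R$. Here $R\to\infty$, $R/\Psi\to0$ and $1/\eta\le L/\xi$. Consequently $\mathbb E\zeta=\sqrt R+O(1)$.

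The policy in Appendix A pays one unit for each step in the funnel, so $J^*(o)\le\sqrt R+O(1)$. Together with (1), this gives $J^*(o)/\mathbb E\zeta\to1$.

The lower bound argument is unchanged, so every $\kappa$-ordered policy has $J^\pi(o)\ge\rho R$. Both claims now follow from $\mathrm{IHTR}/\mathbb E\zeta=r-cJ^\pi/\mathbb E\zeta$. ∎

### D. Proof of Theorem 4

Put $\theta=1/\sqrt{\rho d}$ and $\gamma=\sqrt{d/\rho}\ge1$. Then $d\theta=\gamma$ and $\rho\le1/\theta=\gamma\rho\le d$. Use the notation of Appendix B with $B_t=\{y:\mu_t(y)\ge\theta s_t\}$ and $t^\circ=L$. Let $t_1$ be the first step at which $t=t^*$ or $\ell_t\ge g_t$. By (5), $\sum_{t<t_1}\hat h_t\le3H$.

Consider a step $t<t_1$. A cell $y$ contributes $s_t$ to $\Phi$ if it is active, and $\rho\mu_t(y)$ otherwise. In both cases the contribution is at most $\min\{s_t,\mu_t(y)/\theta\}$. Use the first term on $A_t$ and the second on $A_t^c$. The step then costs at most $\gamma\hat h_t$, so these steps cost at most $3\gamma H$ in total.

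At the same steps, $dz_t\le d\theta s_t|A_t|\le\gamma\hat h_t$. By (4) and the definition of $t_1$,

$$d\,s_{t_1}\le H+2d\sum_{t<t_1}z_t\le(1+6\gamma)H .$$

From step $t_1$ onward, the sensors cost at most $\sum_{t_1\le t<L}\mu_t(B_t)/\theta\le ds_{t_1}$. The misses cost at most $\rho(L-1)s_{t_1}\le ds_{t_1}$, by the hypothesis. The safe action costs at most $ds_{t_1}$. Hence

$$\Phi\le3\gamma H+3(1+6\gamma)H\le24\gamma H,$$

and Lemma 7 completes the proof. ∎

### E. Proof of Theorem 5

If $\sqrt{d/F_0}<6$, any target with positive loss will do. Otherwise, put

$$m=\Big\lfloor\tfrac13\sqrt{d/F_0}\Big\rfloor,\qquad a=2\Big\lceil\frac{F_0}{2m}\Big\rceil,\qquad F=ma,\qquad G=mF,\qquad w=m^2F .$$

These values of $G$ and $w$ are local to this proof. Since $F_0\ge d^{1/3}$, we have $m\le F_0/3$. Hence $F_0\le F\le2F_0$ and $4w\le d\le n$.

*The target.* Arrange $w$ cells in an array with $m$ rows and $m^2$ columns, with $a$ cells in each entry. A row has $G$ cells and a column has $F$ cells. For each row–column pair, create $a$ origin cells, so that there are $w$ origins. The motion is as follows.

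- From an origin, the target moves uniformly into the union of its row and column. Each of these cells has probability $p_0=1/(G+F-a)\in[1/(2G),1/G]$.
- From any cell of row $i$, it moves uniformly to one of $F$ relays belonging to row $i$.
- From a relay, it moves uniformly to one of $m$ resting cells belonging to that relay.
- In a resting cell, it exits with probability $1/(4L)$ and otherwise stays.

At most $4w$ cells are used. The others lead directly to the exit.

*Optimal loss.* From an origin, sense its column. The row of the target is then known, whether or not the target is detected. Next sense the relays of that row, and afterwards all successors of the detected cell. The loss is at most $F+\rho+F+m+4L\le8F$. The same bound holds from the other used cells. Therefore

$$\sum_xJ^*(x)\le32wF. \tag{8}$$

*Bad origins.* Rank the array cells by $I_y(p_0,1)$, with the policy's tie rule, and let $S$ be the first half. By averaging, at least a third of the rows have at least a quarter of their cells in $S$. Likewise, at least a third of the columns have at least a quarter of their cells outside $S$. Call an origin *bad* if both its row and its column are of these kinds. There are at least $w/9$ bad origins.

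We claim that the policy loses at least $G/1024$ from a bad origin. Suppose that it loses less. Its first action is then ordinary and has fewer than $G/4$ cells, so it omits a cell of $S$ in the row. All cells of the row and column have probability $p_0$, and the action is an initial segment of the ranking. It therefore omits every cell of the column outside $S$, and there are at least $F/4$ of these.

The first action misses with probability at least $3/4$. So the second action of the schedule is ordinary and has fewer than $G/8$ cells.

Consider only the trajectories through the column cells outside $S$. Their total mass is at least $Fp_0/4$. They put at most $ap_0/F=p_0/m$ on each relay, and at most $p_0/m^2$ on each resting cell. The second action detects at most $(G/8)p_0/m=Fp_0/8$ of this mass. Hence at least $Fp_0/8$ reaches the resting cells undetected.

Count the sensors used from step 3 onward, with the safe action counting as $d$. Let $t\le L$ be the first step at which the count reaches $w/32$. At most a quarter of the resting mass exits by then. So, at each of the steps $3,\dots,t$, the mass that is still in the grid and not previously detected is at least

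$$\frac34\cdot\frac{Fp_0}8-\frac w{32}\cdot\frac{p_0}{m^2}=\frac{Fp_0}{16}.$$

These steps lose at least $(Fp_0/16)(w/32)\ge G/1024$, because $Fw=G^2$. This contradiction proves the claim.

It follows that $\sum_xJ^\pi(x)\ge wmF/9216$. Comparing with (8), and using $m\ge\frac16\sqrt{d/F_0}$, proves the theorem. ∎
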